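\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HYBRIDz}{\textsf{HYBRID}\ensuremath{_0}\xspace}
\newcommand{\CONGEST}{\textsf{CONGEST}\xspace}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\Explore}{\mathsf{Explore}}
\newcommand{\Mark}{\mathsf{Mark}}

\title{Tight Bounds for Degree Reduction in the \textsf{HYBRID}$_0$ Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known $O(\log n)$-round tree constructions for general graphs in the \HYBRIDz model first replace the input by a connected virtual network of small degree.
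Hiraoka, Kitamura, and Izumi formalize a network of this kind with maximum degree $\Delta$ as a \emph{$\Delta$-pseudo-spanning representation} ($\Delta$-PSR).
They build an $O(1)$-PSR in $O(\log n)$ rounds with \emph{standard capacity}, that is, local capacity $O(1)$ and global capacity $O(\log n)$.

We show that this round bound can be improved by a factor of $\Theta(\log\log n)$ and no further.
With local capacity $\lambda$ and global capacity $\gamma$, every randomized algorithm that outputs a connected virtual network with at most $\Delta n$ edges needs $\Omega(\log n/\log(\lambda\gamma\Delta\log n))$ rounds.
This bound assumes the usual rule that identifiers are learned by receiving them, $O(1)$ per message.
If a message may carry any number of identifiers, we obtain the square root of the bound.

Conversely, with standard capacity a $6$-PSR can be built in $O(\log n/\log\log n)$ rounds with high probability.
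With global capacity $O(1)$, the same number of rounds gives a connected virtual network with at most $4n$ edges with probability $1-o(1)$.
We also show that virtual edges can give an exponential speedup.
With standard capacity, on graphs of a sufficiently large constant degree, a connected virtual network with at most $3n$ edges takes $O((\log\log n)^3)$ rounds, whereas a connected spanning subgraph of that size takes $\Omega(\log n/\log\log n)$ rounds.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
A vertex of a hybrid network has two ways to communicate~\cite{augustine,gotte}.
In one round of $(\lambda,\gamma)$-\HYBRIDz, it can send $\lambda$ messages over each incident edge of the input graph $G$.
It can also send $\gamma$ \emph{global} messages to vertices whose identifiers (IDs) it has learned, and receive $\gamma$ such messages.
The \emph{standard capacity} is $\lambda=O(1)$ and $\gamma=O(\log n)$.

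A vertex may have far more than $\gamma$ neighbors, so fast algorithms begin with \emph{degree reduction}.
They replace $G$ by a connected network of small degree whose edges may be \emph{virtual}, that is, pairs of vertices that know each other's IDs without being adjacent in $G$.
G\"otte et al.~\cite{gotte} reach degree $O(\log n)$ in $O(\log n)$ rounds.
Hiraoka, Kitamura, and Izumi~\cite{hki} isolate this step in the notion of a \emph{$\Delta$-pseudo-spanning representation} ($\Delta$-PSR), where $\Delta$ is the maximum degree.
Their main technical result is an $O(1)$-PSR in $O(\log n)$ rounds with standard capacity.
From it they obtain spanning trees and well-formed trees, and in turn minimum spanning trees and biconnected components.

A well-formed tree has constant degree and logarithmic diameter, and building one takes $\Omega(\log n)$ rounds on a path~\cite{gotte}.
This argument says nothing about degree reduction, because a path needs none.
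A PSR has no root, may contain cycles, and may have any diameter.
We know of no earlier lower bound for constructing one.
Table~\ref{tab:results} compares the known bounds with ours.

\begin{table}[t]
\centering
\caption{Constructing a connected network on all vertices.
Upper bounds hold with high probability, except that $\dagger$ holds with probability $1-o(1)$.
Lower bounds assume $O(1)$ IDs per message.
The last two rows concern inputs of maximum degree $1201$.}
\label{tab:results}
\small
\begin{tabular}{@{}llll@{}}
\hline
Reference & Output & Rounds & $(\lambda,\gamma)$\\
\hline
G\"otte et al.~\cite{gotte} & $O(\log n)$-PSR & $O(\log n)$ & $(1,\log n)$\\
Hiraoka et al.~\cite{hki} & $O(1)$-PSR & $O(\log n)$ & $(1,\log n)$\\
Theorem~\ref{thm:lower} & $n\polylog n$ edges & $\Omega(\log n/\log\log n)$ & $(\polylog n,\polylog n)$\\
Theorem~\ref{thm:upper} & $6$-PSR & $O(\log n/\log\log n)$ & $(1,\log n)$\\
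Theorem~\ref{thm:upper}$^\dagger$ & $4n$ edges & $O(\log n/\log\log n)$ & $(1,1)$\\
\hline
Theorem~\ref{thm:lower} & $3n$ input edges & $\Omega(\log n/\log\log n)$ & $(\polylog n,\polylog n)$\\
Theorem~\ref{thm:shortcut} & $6$-PSR & $O((\log\log n)^3)$ & $(1,\log n)$\\
\hline
\end{tabular}
\end{table}

\subsection{Main results}
We address two questions.
\begin{enumerate}
\item How many rounds does degree reduction take, and how much is gained by allowing a larger degree or larger capacities?
\item Is it easier than selecting a sparse connected subgraph of $G$?
\end{enumerate}

The lower bound applies to a weaker task than PSR construction.
In \emph{$\Delta$-sparsification}, each vertex outputs some IDs that it knows, and the resulting graph must be connected and have at most $\Delta n$ edges.

\begin{theorem}
\label{thm:lower}
Suppose that an algorithm, possibly with shared randomness, solves $\Delta$-sparsification with probability at least $2/3$ in $t$ rounds of $(\lambda,\gamma)$-\HYBRIDz, where each message introduces $O(1)$ IDs.
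Then
\[
t=\Omega\!\left(\frac{\log n}{\log(\lambda\gamma\Delta\log n)}\right).
\]
This holds already for inputs of maximum degree $O(\gamma\log^2n+\Delta\log n)$, and for inputs of maximum degree $400\Delta+1$ if only input edges may be output.
If messages may introduce any number of IDs, then $t=\Omega\bigl(\sqrt{\log n/\log(\gamma\Delta\log n)}\bigr)$.
\end{theorem}

The first bound is attained over a wide range of capacities.
Let $\gamma_{\max}=2^{\sqrt{\log n}/\log\log n}$.

\begin{theorem}
\label{thm:upper}
Let $G$ be a connected graph of arbitrary degree.
\begin{enumerate}
\item For $\log n\le\gamma\le\gamma_{\max}$, a $6$-PSR can be constructed in $O(\log n/\log\gamma)$ rounds of $(1,\gamma)$-\HYBRIDz with high probability (w.h.p.).
\item In $(1,1)$-\HYBRIDz, $4$-sparsification can be solved in $O(\log n/\log\log n)$ rounds with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

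\begin{corollary}
\label{cor:tight}
Let each message introduce $O(1)$ IDs.
With standard capacity and $6\le\Delta\le\polylog n$, constructing a $\Delta$-PSR w.h.p.\ takes $\Theta(\log n/\log\log n)$ rounds.
For $1\le\lambda\le\polylog n$, $1\le\gamma\le\gamma_{\max}$, and $4\le\Delta\le n$, solving $\Delta$-sparsification with probability $2/3$ takes $\Theta(\log n/\log(\gamma\Delta\log n))$ rounds.
\end{corollary}

In particular, raising the global capacity from a constant to $\polylog n$ speeds up sparsification by at most a constant factor.
Theorem~\ref{thm:upper} rests on a fast algorithm for graphs that are already moderately sparse.

\begin{theorem}
\label{thm:shortcut}
Let $G$ be connected, and suppose that each vertex has selected at most $d$ incident edges, where $1\le d\le n$ is known to all vertices.
In
\[
O\!\left(\log(d\log n)\,(\log\log n)^2+\frac d\gamma\log^{0.9}n\right)
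\]
rounds of $(1,\gamma)$-\HYBRIDz, one can realize w.h.p.\ a virtual network of maximum degree at most $6$ in which the endpoints of every selected edge are joined by a path.
\end{theorem}

This answers the second question.
With standard capacity and input degree at most $1201$, a connected network with at most $3n$ edges takes $O((\log\log n)^3)$ rounds if virtual edges are allowed.
By Theorem~\ref{thm:lower}, it takes $\Omega(\log n/\log\log n)$ rounds if they are not.

The theorem also shows which part of degree reduction is expensive.
With standard capacity, an $O(\log n)$-PSR can serve as the input graph, since a round on its edges costs $O(\log n)$ global messages per vertex.
Going from degree $O(\log n)$ to degree $6$ therefore takes $O(\log^{0.9}n)$ rounds, which is asymptotically less than the time needed to reach any polylogarithmic degree.

\subsection{Technical overview}

\subsubsection{The lower bound}
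Levi, Ron, and Rubinfeld~\cite{lrr} show that $o(\sqrt n)$ probes cannot distinguish an edge of a random regular graph from a bridge between two such graphs.
A procedure that selects a connected subgraph with so few probes per edge must therefore keep most edges.
Two obstacles prevent a direct application to \HYBRIDz.

First, a virtual network need not contain a bridge, because a virtual edge can pass over it.
Theorem~\ref{thm:shortcut} shows that this really defeats the argument on graphs of constant degree.
We trace each ID that is used, as an address or as an output, back to its owner, and we \emph{mark} the input edges on the way.
Every cut must contain a marked edge.
One virtual edge can span $2^t$ input edges, but only $O(t(\gamma t+\Delta)n)$ edges are marked in total.
On a graph of suitable polylogarithmic degree, most edges are thus unmarked.

Second, global communication is hard to simulate with few probes.
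To find the messages sent to a vertex $z$, one must examine all vertices that know $z$, and their number can grow exponentially with $t$.
Moreover, whether a vertex knows $z$ depends on which messages were discarded at overloaded receivers.
We organize the vertices that know $z$ into a tree and choose the discarded messages by filtering along this tree.
The state of each vertex is then needed only a polylogarithmic number of times in the simulation of the next round.
Some vertices remain expensive to simulate, but the average cost is $(\log n)^{O(t)}$ for polylogarithmic parameters.

\subsubsection{The algorithms}
We form clusters of polylogarithmic size and store the edges between them as a list of matchings.
Inside the clusters we fix $29$ expanding matchings $\sigma_j$.
For each stored matching $\tau$ we add the conjugates $\tau\sigma_j\tau$.
This multiplies the length of the list by $30$ and every small cut by at least $49$.
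We repeat until all cuts have size $\Omega(\log n)$, which lengthens the list by a factor of only $O(\log^{0.88}n)$.
After that, each conjugation step is followed by sampling the edges with probability $1/40$.
The cuts stay large, and the list shrinks geometrically to four matchings.

\subsection{Further related work}
Without global communication, girth arguments give round lower bounds for sparse spanners~\cite{dgpv,elkin}.
Robinson~\cite{robinson} proves lower bounds for spanners of constant stretch in the node-capacitated clique.
These results concern subgraphs, whereas our task allows virtual edges and has no stretch requirement.

Our hard instances adapt those of~\cite{lrr} to random lifts~\cite{al}.
Simulating distributed rounds by probes is due to Parnas and Ron~\cite{pr}, and bounding an average cost by counting the calls that reach each item appears in Yoshida et al.~\cite{yyi}.
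The conjugation step is a form of the derandomized squaring of Rozenman and Vadhan~\cite{rv}.
G\"otte et al.~\cite{gotte} also add shortcuts while maintaining cuts of logarithmic size.
They obtain these cuts by copying every edge $\Theta(\log n)$ times, which is too expensive for our bounds.

\section{Preliminaries}
We use the model of~\cite{hki}.
The input $G=(V,E)$ is a simple connected graph, and its number $n$ of vertices is sufficiently large and known to all.
Vertices have distinct $O(\log n)$-bit IDs and unrestricted computing power, and messages have $O(\log n)$ bits.
A global message may be addressed only to an ID known at the start of the round.
When a vertex sends more than $\gamma$ global messages in a round, or more than $\gamma$ are addressed to it, some $\gamma$ of them survive and the others are discarded.
An algorithm must work however the survivors are chosen.
The parameters $\lambda,\gamma,\Delta$ and the number of rounds are positive integers, and our algorithms ignore constant factors in $\lambda$ and $\gamma$.
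W.h.p.\ means with probability $1-n^{-c}$ for any desired constant $c$.

A vertex \emph{knows} its own ID, the IDs of its input neighbors, and the IDs \emph{introduced} by the messages it has received.
As in~\cite{gotte}, a message introduces $O(1)$ IDs, each known to its sender.
The lower bound places no other restriction on the length or content of messages.
In the \emph{unrestricted variant}, a message may introduce all IDs known to its sender.
This variant also covers algorithms that decode new addresses from combinations of IDs, such as linear sketches.

A virtual network on $V$ is \emph{realized} if the endpoints of each edge know each other and each vertex has at most $\gamma$ virtual edges.

\begin{definition}[\cite{hki}]
A \emph{$\Delta$-PSR} of $G$ is a realized connected virtual network $H$ on $V$ of maximum degree at most $\Delta$, together with side information and a restoration algorithm.
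Given a rooted spanning tree of $H$, the restoration algorithm must produce a rooted spanning tree of $G$ in $O(\log n)$ rounds of $(1,\Delta\log n)$-\HYBRIDz w.h.p.
\end{definition}

\begin{remark}
\label{rem:restore}
By~\cite[Theorem~1.1]{hki}, a rooted spanning tree of $G$ can be computed from scratch in $O(\log n)$ rounds w.h.p.\ with standard capacity.
That algorithm is a valid restoration algorithm for every $H$.
Constructing a $\Delta$-PSR is therefore equivalent to realizing a connected virtual network of maximum degree at most $\Delta$.
\end{remark}

\section{The lower bound}
\label{sec:lower}
In \S\ref{sub:trees}--\S\ref{sub:eval}, we fix a $t$-round algorithm, its random bits, and an input graph of maximum degree at most $d$.
We allow this graph to be disconnected, in which case we ignore illegal actions and stop after $t$ rounds.
We merge the local messages sent in one direction of an edge in one round.
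Each message then introduces at most $b=O(\lambda)$ IDs.
Set
\[
\kappa=(d+2\gamma t+1)(bt+1),
\]
and set $\kappa=(d+2\gamma t+1)^{t+1}$ in the unrestricted variant.
A vertex receives at most $d+\gamma$ messages per round, so in both cases it never knows more than $\kappa$ IDs.
Two vertices are \emph{contacts} if they are input neighbors or a global message has been delivered between them.
Each vertex has at most $d+2\gamma t<\kappa$ contacts.
Note also that $\kappa\ge t+2$ and $\kappa>\gamma$.

\subsection{Introduction trees and discarded messages}
\label{sub:trees}

\begin{definition}[Introduction tree]
At any time, $T_z$ is the tree with root $z$ on the vertices that know $z$.
The input neighbors of $z$ are children of $z$.
The parent of any other vertex $x\ne z$ is the vertex that first introduced $z$ to $x$, with ties broken by ID.
\end{definition}

An introducer learned $z$ before the recipient did, so $T_z$ is a tree of depth at most $t+1$.
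Parents never change, and each tree edge joins two contacts.

We choose the surviving messages of round $r$ as follows.
Each sender keeps its first $\gamma$ global messages, and from now on only these count as sent.
For each $z$, consider $T_z$ at the start of the round.
For $w\in T_z$, list the global messages from $w$ to $z$, followed by the lists $L_z(w')$ of the children $w'$ of $w$ in ID order.
Let $L_z(w)$ be this list truncated to at most $\gamma$ entries.
We deliver $L_z(z)$.

If the subtree of $w$ sends $m$ messages to $z$, then $|L_z(w)|=\min\{\gamma,m\}$ by induction.
Every sender lies in $T_z$, so this choice is allowed by the model.

\subsection{Marked edges}
Call a pair $(x,z)$ \emph{used} if $x$ sends a global message to $z$ or outputs $z$.
For each used pair, \emph{mark} the edges of $G$ that lie on the path from $x$ to $z$ in $T_z$.

\begin{lemma}
\label{lem:marked}
If the execution solves $\Delta$-sparsification, then the marked edges form a connected spanning subgraph of $G$ with at most $(t+1)(\gamma t+2\Delta)n$ edges.
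\end{lemma}
\begin{proof}
There are at most $(\gamma t+2\Delta)n$ used pairs, and each marks at most $t+1$ edges.

We show by induction on the round of use that marked edges connect each used pair $(x,z)$, counting outputs as round $t+1$.
Let $y$ and its parent $y'$ lie on the path from $x$ to $z$ in $T_z$.
If $\{y,y'\}\in E$, this edge is marked.
Otherwise $y'$ introduced $z$ to $y$ by a global message, no later than the round in which $x$ learned $z$.
Thus $(y',y)$ was used in an earlier round than $(x,z)$, and marked edges connect $y'$ to $y$.
This completes the induction.
Since the output pairs connect $V$, so do the marked edges.
\end{proof}

\subsection{Finding marked edges with few probes}
\label{sub:eval}

\begin{lemma}
\label{lem:eval}
There is a procedure $\Mark(u)$, accessing $G$ only by reading adjacency lists, with the following properties.
\begin{enumerate}
\item An edge $\{u,v\}$ is marked if and only if $\Mark(u)$ or $\Mark(v)$ reports it.
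\item The separate calls $\Mark(u)$ for all $u\in V$ make at most $n\kappa^{6(t+1)}$ reads in total.
\end{enumerate}
\end{lemma}
\begin{proof}
The \emph{record} $R_r(x)$ consists of the adjacency list of $x$ and the messages that $x$ sent or received in rounds $1,\dots,r$.
It names the sender and recipient of each message and states whether it was delivered.
The record determines the contacts of $x$, the IDs that $x$ knows, its parent in each introduction tree, and its next messages or its output.

We define a recursive procedure $\Eval(x,r)$ that returns $R_r(x)$.
It uses a subroutine $\Explore(z,w,r)$ that finds the subtree of $w$ in $T_z$ after round $r$, together with the records of its vertices.
Starting from $w$, the subroutine evaluates the records of all contacts of each vertex found, and thereby identifies the children of that vertex.
One run of the subroutine calls $\Eval(y,r)$ at most once for each $y$.

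The call $\Eval(x,0)$ reads one adjacency list.
For $r\ge1$, the call $\Eval(x,r)$ proceeds as follows.
\begin{enumerate}
\item It calls $\Eval(y,r-1)$ for $y=x$ and for all input neighbors $y$ of $x$.
This gives the messages that $x$ sends in round $r$ and the local messages that it receives.
\item It runs $\Explore(x,x,r-1)$ and computes $L_x(x)$, the global messages that $x$ receives.
\item For each global message $m$ that $x$ sends in round $r$, say to $z$, it visits the vertices $w$ on the path from $x$ to $z$ in $T_z$ in order.
At each $w$ it runs $\Explore(z,w,r-1)$ and computes $L_z(w)$.
It stops as soon as $m\notin L_z(w)$.
The message is delivered exactly when this never happens.
\end{enumerate}

Run $\Eval(x,r)$ once for every $x$, and count the direct calls to $\Eval(y,r-1)$ for a fixed $y$.
Step~1 makes at most $\kappa$ of them.
Step~3 runs $\Explore(z,w,r-1)$ for a message only if $w$ sent it or it belongs to $L_z(w')$ for a child $w'$ of $w$.
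Including Step~2, each pair $(z,w)$ is therefore explored at most $\gamma\kappa+1\le\kappa^2$ times.

Such an exploration evaluates $y$ only if the subtree contains a vertex $y'$ that is $y$ or a contact of $y$.
There are at most $\kappa$ choices for $y'$, at most $\kappa$ choices for an ID $z$ known to $y'$, and at most $t+2\le\kappa$ choices for $w$ on the path from $y'$ to $z$.
Hence $\Eval(y,r-1)$ is called at most $\kappa+\kappa^5\le\kappa^6$ times.
If $c_r(x)$ denotes the number of reads in the entire recursion of $\Eval(x,r)$, then
\[
\sum_{x}c_r(x)\le\kappa^6\sum_{y}c_{r-1}(y),
\qquad\text{so}\qquad
\sum_x c_t(x)\le n\kappa^{6t}.
\]

Finally, $\Mark(u)$ calls $\Eval(u,t)$ and runs $\Explore(z,u,t)$ for every $z\ne u$ known to $u$.
It reports the edge from $u$ to its parent in $T_z$ if this is an input edge and the subtree contains a vertex $x$ with $(x,z)$ used.
This gives~(1).
Over all $u$, each pair is explored at most once, so each $\Eval(y,t)$ is called at most $1+\kappa^3$ times.
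This gives~(2).
\end{proof}

\subsection{Hard instances}
Let $6\le d\le n^{1/4}$ and $N=2\lfloor n/(2d)\rfloor$, so that $dN\ge n/2$.
Fix the IDs, and fix disjoint sets $V_1,\dots,V_d$ of $N$ vertices each, called \emph{fibers}.
The remaining vertices form a fixed path attached to a fixed vertex of $V_1$.
Every two fibers will be joined by a perfect matching, which gives a simple graph of maximum degree at most $d$.

Choose uniformly an ordered pair $i\ne j$, distinct $u,u'\in V_i$, and distinct $v,v'\in V_j$.
Put $e=\{u,v\}$ and $e'=\{u',v'\}$.
We define two distributions of $(G,u,v,u',v')$.
\begin{itemize}
\item In $\mathcal D_1$, the matchings are independent and uniform subject to containing $e$ and $e'$.
Equivalently, we first choose all matchings uniformly, and then choose two distinct edges of a random one of them.
\item In $\mathcal D_2$, each fiber is split uniformly into a red half and a blue half, subject to $u,v'$ being red and $u',v$ being blue.
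The matchings are then independent and uniform subject to containing $e$ and $e'$ and no other edge with endpoints of different colors.
Thus $\{e,e'\}$ is a cut of $G$.
\end{itemize}
A \emph{probe} asks for the neighbor of a given fiber vertex in another given fiber.
An adjacency list can be read with at most $d$ probes.

\begin{lemma}
\label{lem:hard}
The two distributions have the following properties.
\begin{enumerate}
\item Under each of them, $G$ is connected with probability at least $1-4/N$.
\item Let $4\le q\le N/16$.
For a randomized test that is given $u,v,u',v'$ and makes at most $q$ probes, the acceptance probabilities under $\mathcal D_1$ and $\mathcal D_2$ differ by at most $24q^2/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Take four fibers other than $V_i$ and $V_j$, and consider $\mathcal D_1$.
If these fibers induce a disconnected graph, some component has $h$ vertices in each of them, with $0<h<N$.
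Its part in the first fiber determines the other three parts through the matchings at that fiber.
Each of the remaining three matchings respects these parts with probability $\binom Nh^{-1}$.
The failure probability is thus at most $\sum_{0<h<N}\binom Nh^{-2}\le1/N$.
Every other fiber vertex has a neighbor in the first of the four fibers, so otherwise $G$ is connected.
Under $\mathcal D_2$ the same argument applies to each color with $N/2$ in place of $N$, and $e$ joins the colors.

(2) We may assume that the test never probes an edge that it already knows.
Call a vertex \emph{seen} if it is one of $u,v,u',v'$ or has occurred in a probe or an answer.
At most $2q+4\le3q$ vertices are seen.
Given the history, and also the coloring in the case of $\mathcal D_2$, the next answer is uniform over at least $N/2-3q\ge N/4$ vertices.
It is therefore a seen vertex with probability at most $12q/N$.

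Given only the history, both distributions are invariant under permutations of the unseen vertices of a fiber, acting on the matchings.
An unseen answer is hence uniform over the unseen vertices of its fiber.
Both transcripts are thus within total variation distance $12q^2/N$ of the transcript in which every answer is a uniform unseen vertex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $t\le\log n$.
Set
\[
d=400(t+1)(\gamma t+2\Delta)+1,\qquad q=800\,\kappa^{6t+7},
\]
and suppose that $q\le n^{1/4}$.
Then $d\le\kappa\le n^{1/4}$ and $N\ge n^{3/4}/2$.

Consider the following test.
It draws the random bits of the algorithm and runs $\Mark$ on $u,v,u',v'$.
It accepts if these calls finish within $800\kappa^{6(t+1)}$ reads in total and neither $e$ nor $e'$ is marked.
The test makes at most $q$ probes.

Under $\mathcal D_2$, a successful execution marks $e$ or $e'$ by Lemma~\ref{lem:marked}.
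The test therefore accepts with probability at most $1/3+4/N$.

Under $\mathcal D_1$, the execution succeeds with probability at least $2/3-4/N$.
Fix $G$ and the random bits.
Each of $e$ and $e'$ is uniform among the $\binom d2N\ge(d-1)n/4$ matching edges.
If the execution succeeds, each is thus marked with probability at most $1/100$, by Lemma~\ref{lem:marked}.
Each of $u,v,u',v'$ is uniform among at least $n/2$ vertices.
By Lemma~\ref{lem:eval}, the expected number of reads is at most $8\kappa^{6(t+1)}$, so the budget is exceeded with probability at most $1/100$.
The test therefore accepts with probability at least $2/3-4/N-3/100$.

The two probabilities differ by more than $1/4$, while Lemma~\ref{lem:hard}(2) bounds their difference by $O(n^{-1/4})$.
This contradiction shows that $q>n^{1/4}$, that is,
\[
t\log\kappa=\Omega(\log n).
\]
With $O(1)$ IDs per message, $\log\kappa=O(\log(\lambda\gamma\Delta\log n))$.
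In the unrestricted variant, $\log\kappa=O(t\log(\gamma\Delta\log n))$.
This gives both bounds.

If only input edges may be output, mark just the output edges, and let $\Mark(u)$ report the output found by $\Eval(u,t)$.
A successful execution then marks a connected spanning subgraph with at most $\Delta n$ edges, and the same proof works with $d=400\Delta+1$.
\end{proof}

\section{Matching upper bounds}
\label{sec:upper}

\subsection{Useful tools}
We use two published results.
The first is the spanner algorithm of Elkin and Neiman, which builds on Miller et al.~\cite{mpvx}.

\begin{lemma}[{\cite[Lemmas~1 and~6, Claim~3, and \S2.1.1]{en}}, restated]
\label{lem:en}
Let $2\le\rho\le n$.
In $O(\log n/\log\rho)$ rounds of \CONGEST, each vertex $x$ can select a set $C(x)$ of incident edges such that the selected edges connect $G$ w.h.p.\ and $\Pr[|C(x)|>j]\le(1-1/\rho)^j$ for all integers $j\ge0$.
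\end{lemma}
In the notation of~\cite{en}, this is the case $c=n^{\Theta(1)}$ and $k=\lceil\ln(cn)/\ln\rho\rceil$.

\begin{lemma}[Karger's sampling theorem~\cite{karger}]
\label{lem:karger}
Let $\Lambda=\lceil c_0\log n\rceil$ for a sufficiently large constant $c_0$.
In a multigraph on at most $n$ vertices, keep each edge independently with probability $p$.
If every cut has expected size at least $\Lambda$, then w.h.p.\ every cut has at least $5/6$ of its expected size.
\end{lemma}

Fix this $\Lambda$, and let $S$ be the smallest power of two with $S\ge(49\Lambda)^3$.
A \emph{cluster} is a list of vertices in which each member knows its rank, the size of the list, the IDs of the first and last members, and the IDs of the members whose ranks differ from its own by a power of two.
A cluster need not be connected in $G$.
The next three lemmas use standard techniques and are proved in Appendix~\ref{app:tools}.

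\begin{lemma}
\label{lem:clusters}
The vertices can be partitioned into clusters with sizes in $[S,S^2]$, deterministically, in $O((\log\log n)^2)$ rounds of $(1,1)$-\HYBRIDz.
\end{lemma}

\begin{lemma}
\label{lem:route}
Give each member of such a cluster $h$ numbered slots.
Suppose that each member holds at most $h$ messages, each addressed to a rank and a slot number, and that no two messages have the same address.
Then all messages can be delivered, and one reply to each returned, in $O(\lceil h/\gamma\rceil(\log\log n)^2)$ rounds.
\end{lemma}

\begin{lemma}
\label{lem:expander}
For every sufficiently large $s$, there are $29$ matchings on $\{1,\dots,s\}$ such that every set $A$ with $|A|\le s^{1/3}$ is left by at least $24|A|$ of their edges, counted with multiplicity.
\end{lemma}

We identify a matching on $V$ with the involution that swaps the endpoints of each edge and fixes the unmatched vertices.
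A matching is \emph{stored} if every vertex knows its partner.
One message can be sent in each direction of all edges of $a$ stored matchings in $\lceil a/\gamma\rceil$ rounds, by handling $\gamma$ matchings per round.
No receiver is overloaded in this schedule.

Each cluster takes the lexicographically first family given by Lemma~\ref{lem:expander} on its ranks.
Its members learn their partners by Lemma~\ref{lem:route}.
Taking unions over the clusters gives stored matchings $\sigma_1,\dots,\sigma_{29}$ that map each cluster to itself.

\subsection{Conjugation and recoloring}
\emph{Conjugation} extends a list $\tau_1,\dots,\tau_a$ of stored matchings by the $29a$ matchings $\tau_i\sigma_j\tau_i$.
We say that an edge \emph{crosses} a set $U$ if it has exactly one endpoint in $U$.

\begin{lemma}
\label{lem:conjugate}
Conjugation takes $O(\lceil a/\gamma\rceil)$ rounds.
If a union $U$ of clusters is crossed by $k$ edges of the old list, then it is crossed by at least $49\min\{k,\Lambda\}$ edges of the new list.
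\end{lemma}
\begin{proof}
Each $y$ obtains the ID of $\tau_i\sigma_j(y)$ from $\sigma_j(y)$ and forwards it to $x=\tau_i(y)$.
Thus $x$ learns $\tau_i\sigma_j\tau_i(x)$, and all messages travel along stored matchings.

The old edges remain, so we may assume $k\le49\Lambda$.
Let $A_i$ be the set of endpoints of the edges of $\tau_i$ that cross $U$.
Then $\sum_i|A_i|=2k$.
Each cluster $P$ contains at most $k\le|P|^{1/3}$ vertices of $A_i$.
By Lemma~\ref{lem:expander}, at least $24|A_i|$ edges $\{y,y'\}$ of the matchings $\sigma_j$ have $y\in A_i$ and $y'\notin A_i$.

For such an edge, $y$ and $y'$ lie on the same side of $U$, and $\tau_i$ moves only $y$ to the other side.
Hence the edge $\{\tau_i(y),\tau_i(y')\}$ of $\tau_i\sigma_j\tau_i$ crosses $U$.
Distinct edges of $\sigma_j$ give distinct edges of $\tau_i\sigma_j\tau_i$.
The new list therefore has at least $k+48k$ crossing edges.
\end{proof}

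Sampling thins each matching but does not shorten the list.
The next lemma packs the sampled edges into fewer matchings.

\begin{lemma}[Recoloring]
\label{lem:recolor}
Consider a multigraph on $V$ of maximum degree at most $h$ in which the endpoints of all edges can exchange a message in $O(\lceil h/\gamma\rceil)$ rounds.
Keep each edge independently with probability $p$, and let $a'=O(h)$ be an integer with $a'\ge\frac{16}{15}ph$.
In $O(\lceil h/\gamma\rceil(\log\log n)^2)$ rounds, w.h.p., the ends of the kept edges can be moved within their clusters so that these edges form $a'$ stored matchings.
\end{lemma}
\begin{proof}
One endpoint of each edge decides whether to keep it, chooses a uniform color in $\{1,\dots,a'\}$, and tells the other endpoint.
Fix a cluster $P$ and a color.
The number of kept edge ends of this color in $P$ is a sum of independent variables in $\{0,1,2\}$ with mean at most $ph|P|/a'\le\frac{15}{16}|P|$.
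By a Chernoff bound, it exceeds $|P|$ with probability $e^{-\Omega(S)}$.
Since $S\ge\log^3n$, w.h.p.\ this happens for no cluster and no color.

Each cluster numbers its ends of each color by prefix sums, in $O(\lceil h/\gamma\rceil\log S)$ rounds.
The $i$th end of a color is assigned to the member of rank $i$, in the slot of that color.
By Lemma~\ref{lem:route}, the old holder of each end learns the ID of the new holder.
The two old holders of an edge exchange these IDs and pass them on to the new holders, again by Lemma~\ref{lem:route}.
Each vertex now holds at most one end of each color and knows the holder of the opposite end.
\end{proof}

\subsection{Reducing the degree}

\begin{proof}[Proof of Theorem~\ref{thm:shortcut}]
After constructing the clusters and the matchings $\sigma_j$, we perform four steps.
\begin{enumerate}
\item For each $v$, let $u_1,\dots,u_m$ be the vertices that selected an edge to $v$.
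As in~\cite{gotte}, replace these edges by the path $v,u_1,\dots,u_m$.
This preserves the connected components and gives maximum degree at most $h=2d+1$.
Neighbors on the path communicate through $v$ in $O(1)$ rounds of local communication.
Apply Lemma~\ref{lem:recolor} with $p=1$ and $a'=2h$.
\item Apply conjugation $\lceil\log_{49}\Lambda\rceil$ times.
\item While the list has length $a>4$, apply conjugation and then Lemma~\ref{lem:recolor} with $h=30a$, $p=1/40$, and $a'=\lceil4a/5\rceil$.
This is allowed because $\frac{16}{15}ph=4a/5$.
\item Output the remaining matchings and the edges between consecutive members of each cluster.
\end{enumerate}
The output is realized and has maximum degree at most $4+2$.

To prove connectivity, let $M$ be the multigraph that the current list induces on the clusters.
Call the connected components of $M$ after Step~1 \emph{blocks}.
The endpoints of each selected edge lie in one block.
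Conjugation creates no edge between different blocks, and moving ends within clusters does not change $M$.

Consider a block with at least two clusters.
Its minimum cut is at least $1$ after Step~1, and at least $\Lambda$ after Step~2 by Lemma~\ref{lem:conjugate}.
In each iteration of Step~3, conjugation raises it to at least $49\Lambda$.
By Lemma~\ref{lem:karger}, after sampling it is w.h.p.\ at least $\frac56\cdot\frac{49}{40}\Lambda>\Lambda$.
A union bound over blocks and iterations shows that all blocks stay connected.
Step~4 connects the members of each cluster, so the output connects the vertices of each block.

Since $\log_{49}30<0.88$, the list has length $O(d\log^{0.88}n)$ after Step~2.
In Step~3, we have $a'-4\le\frac45(a-4)$.
There are thus $O(\log(d\log n))$ operations in all, and their list lengths sum to $O(d\log^{0.88}n)$.
An operation on a list of length $a$ takes $O((1+a/\gamma)(\log\log n)^2)$ rounds, which gives the stated bound.
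\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(1) Apply Lemma~\ref{lem:en} with $\rho=\gamma^{0.05}$, in $O(\log n/\log\gamma)$ rounds.
W.h.p.\ the selected edges connect $G$, and each vertex selects at most $d=O(\rho\log n)$ of them.
Theorem~\ref{thm:shortcut} and Remark~\ref{rem:restore} then give a $6$-PSR.
The first term in the round bound of that theorem is $O(\log\gamma\,(\log\log n)^2)$, which is $O(\log n/\log\gamma)$ because $\gamma\le\gamma_{\max}$.
Since $\gamma\ge\log n$, the second term is
\[
O(\gamma^{-0.95}\log^{1.9}n)=O(\gamma^{-0.05}\log n)=O(\log n/\log\gamma).
\]

(2) Apply Lemma~\ref{lem:en} with $\rho=\log^{0.02}n$, in $O(\log n/\log\log n)$ rounds, and let $d=\lceil\rho^2\rceil$.
Each vertex with $|C(x)|>d$ outputs its edges unchanged.
The expected number of such edges per vertex is
\[
d\Pr[|C(x)|>d]+\sum_{j\ge d}\Pr[|C(x)|>j]\le(d+\rho)e^{-\rho}=o(1).
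\]
With probability $1-o(1)$, there are thus at most $n$ of them.
Theorem~\ref{thm:shortcut} with $\gamma=1$ replaces the edges selected by the other vertices with at most $3n$ edges in $O(\log^{0.94}n)$ rounds.
The union of the two edge sets connects $V$ w.h.p.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
A $\Delta$-PSR solves $\Delta$-sparsification, so Theorem~\ref{thm:lower} gives both lower bounds.
Theorem~\ref{thm:upper} gives the first upper bound, and also the second when $\Delta\le\gamma\log n$.
For larger $\Delta$, apply Lemma~\ref{lem:en} with $\rho=\Delta/4$.
It selects at most $\rho n$ edges in expectation, and hence succeeds with probability at least $3/4-o(1)$.
\end{proof}

\section{Conclusion}
With standard capacity and $O(1)$ IDs per message, an $O(1)$-PSR takes $\Theta(\log n/\log\log n)$ rounds, and a polylogarithmic degree or capacity does not change this.
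Degree reduction is thus strictly easier than constructing a well-formed tree, but only by a factor of $\log\log n$.

Three questions remain.
With constant global capacity, we match the lower bound for the number of edges, but we do not obtain constant maximum degree.
In the unrestricted variant with polylogarithmic parameters, a quadratic gap separates our bounds.
Finally, with standard capacity, inputs of degree $O(\log n)$ are polynomially easier than the worst case, while degree $O(\log^3n)$ already attains it.
We do not know the round complexity between these two degrees.

\appendix
\section{Clusters, routing, and expanding matchings}
\label{app:tools}

\subsection{Proof of Lemma~\ref{lem:clusters}}
\begin{proof}
Start from singletons and run $\log S$ phases, each of which merges all clusters in groups of two to four.
The final sizes then lie in $[S,S^2]$.
As in~\cite{chang}, merged clusters need not be adjacent.

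A cluster is named and represented by its first member.
The links at power-of-two distances contain a binomial tree rooted at that member.
Using one distance per round, a cluster can aggregate or broadcast in $O(\log S)$ rounds with global capacity $O(1)$.

In each phase, input neighbors first exchange cluster names.
Every cluster then chooses an input edge to another cluster, its \emph{target}, and sends a request with its name over that edge.
Such an edge exists because $G$ is connected and $S^2<n$.
Each vertex pairs up the requests it receives, leaving at most one.
The leftover requests move up the binomial tree, and two of them are paired whenever they meet.
The results return along the same routes.
Two clusters whose requests were paired form a group.

Call the other clusters \emph{single}.
Each cluster is the target of at most one single cluster.
The arcs from single clusters to single targets therefore form disjoint directed paths and cycles.
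The representatives at the two ends of an arc know each other, and they compute a maximal matching of these arcs in $O(\log^*n)$ rounds~\cite{cv}.
Each matched pair forms a group.
By maximality, the target of an unmatched single cluster now belongs to a group, and the cluster joins that group.
Each group gains at most two clusters in this way.

The lists of a group are concatenated in $O(1)$ rounds.
Pointer jumping and a broadcast restore the information required of a cluster in $O(\log S)$ rounds.
Every vertex sends and receives $O(1)$ global messages per round, and the total time is $O(\log S\,(\log S+\log^*n))=O((\log\log n)^2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:route}}
\begin{proof}
Batcher's odd--even merge sort~\cite{batcher} has depth $O(\log^2S)$ on at most $S^2$ positions.
It compares only positions that differ by a power of two.
It always places the smaller item at the lower position, so positions beyond the size of the cluster can be omitted.
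If each position holds a sorted block of $2h$ items, replacing each comparator by a merge followed by a split sorts all items~\cite[\S5.3.4]{knuth}.
Each layer is a matching and takes $O(\lceil h/\gamma\rceil)$ rounds.

Each member creates a marker for each of its slots and pads its messages with dummies, so that it holds $2h$ items.
Sort all items by address, with dummies last.
Every message is now next to its marker, at the same member or at a consecutive one, and copies its contents into that marker.
Undoing the layers in reverse order returns the markers to their owners.
Replies travel in the same way, from the marker to the message.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:expander}}
\begin{proof}
Choose the matchings independently.
The $j$th is a uniform perfect matching of $\{1,\dots,s\}$ if $s$ is even, and of $\{1,\dots,s\}\setminus\{j\}$ if $s$ is odd.
Each element is thus unmatched at most once.

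Fix a set $A$ of size $k$ with $1\le k\le s^{1/3}$, and reveal the partners of its elements one at a time.
There are at most $29k$ steps, and each gives a partner in $A$ with conditional probability at most $2k/s$.
Hence $A$ contains at least $2k$ edges with probability at most $2^{29k}(2k/s)^{2k}$.
Summing over all sets gives at most
\[
\sum_{1\le k\le s^{1/3}}\bigl(2^{31}k^2/s\bigr)^k\le\sum_{k\ge1}\bigl(2^{31}s^{-1/3}\bigr)^k<1
\]
for large $s$.
For some choice of the matchings, every such $A$ therefore contains fewer than $2k$ edges, and at least $29k-k-4k=24k$ edges leave it.
\end{proof}

\end{document}
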